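# Temporal logic with predicate abstraction: the minimal non-axiomatizable fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lisitsa and Potapov showed that the quantifier-free linear temporal logic $LTL_{\lambda=}$, with predicate abstraction and equality, is not recursively axiomatizable. We prove that validity is $\Pi^1_1$-complete already with one flexible constant, two variables, the reflexive operator $\Diamond$ alone, and no predicate or propositional symbol besides equality. This remains true if the constant may designate each element at most twice, or if equality is replaced by one unary predicate. We then classify the fragments obtained by restricting the temporal operators, the predicate symbols and the (positive) numbers of variables and constants, with or without the requirement of monodicity. Validity in each of them is decidable, $\Sigma^0_1$-complete or $\Pi^1_1$-complete, and we determine which.

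## 1 Introduction

This paper is concerned with the boundary of axiomatizability inside $LTL_{\lambda=}$. The logic applies Fitting's predicate abstraction [7] to linear time $\mathbb N$. Its constants behave like pebbles moving over a domain, and $\langle\lambda x.\varphi\rangle(c)$ stores the current place of the pebble $c$ in $x$. Lisitsa and Potapov [11] proved that the valid formulae are not recursively enumerable (r.e.). Their proof uses equality, the next-time operator $\bigcirc$, past operators, and a number of constants growing with the simulated machine. They asked what happens without the past, without equality and with few constants, and whether there are decidable fragments.

Sharper results are known, mostly in the terminology of the freeze quantifier, where variables are called registers. Satisfiability is $\Sigma^1_1$-hard with two registers [8, 12, 5]. Demri, Lazić and Nowak [5] need only one constant and the operators $\bigcirc$ and "until". They also treat the logic without equality, using the same operators and infinitely many unary predicates. In the presence of propositional letters, Demri and Lazić [4] prove $\Sigma^1_1$-hardness for $\bigcirc,\Diamond$ with two registers and for $\bigcirc,\Diamond,\blacklozenge$ with one. They show that the future logic with one register is $\Pi^0_1$-complete. Figueira and Segoufin [6] remove $\bigcirc$ from the corresponding lower bounds for finite words, keeping the letters. For related results on logics with quantifiers see [2, 9, 13].

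We dispense with $\bigcirc$, "until" and the letters all at once, and retain the full degree of undecidability. Call a formula *monodic* if each of its temporal subformulae has at most one free variable [10]. With one constant and two variables, we show that validity is $\Pi^1_1$-complete for

- formulae with only $\Diamond$ and equality, even over models in which the pebble visits no element more than twice;
- formulae with only $\Diamond$ and one unary predicate;
- monodic formulae with only $\Diamond$, $\blacklozenge$ and equality.

Moreover, these are the only obstacles. Among the fragments of Definition 1 below, the non-axiomatizable ones are exactly those containing a copy of one of the three. We also determine which of the others are decidable. The upper bounds needed for this adapt known methods [4, 10].

Section 2 fixes the language. Section 3 shows how one pebble can express letters and how one predicate can express equality. Sections 4 and 5 model counter machines and give the lower bounds. Section 6 gives the upper bounds and the classification, and Section 7 concludes.

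## 2 Syntax and Semantics

Atomic formulae are $R(x_1,\dots,x_n)$ and $x=y$, with variables as arguments. Predicate symbols of arity $0$ are called *letters*. Formulae are built with Boolean connectives, temporal operators and abstractions $\langle\lambda x.\varphi\rangle(t)$, where $t$ is a variable or a constant.

A *model* has a non-empty domain $D$. At each moment $n\in\mathbb N$ it interprets every constant $c$ by an element $c(n)$, said to be *visited* at $n$, and every predicate symbol $R$ by a relation $R^n$. Variables are rigid and $=$ is identity. The formula $\langle\lambda x.\varphi\rangle(t)$ holds at $n$ if $\varphi$ holds at $n$ when $x$ is given the value of $t$ at $n$.

The operators $\bigcirc$ and $\odot$ refer to the moments $n+1$ and $n-1$, with $\odot\varphi$ false at $0$. The operators $\Diamond$ and $\blacklozenge$ refer to some moment $m\ge n$ and some moment $m\le n$, respectively, and $\Box$ is $\neg\Diamond\neg$. To cover the languages of [4, 5] we also admit "until": $\varphi\,\mathcal U\psi$ holds at $n$ if $\psi$ holds at some $m\ge n$ and $\varphi$ holds throughout $[n,m)$. Its mirror image is $\mathcal S$. Satisfiability and validity refer to the moment $0$.

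**Definition 1.** A *fragment* is specified by a set of temporal operators, a non-empty set of variables, a non-empty set of constants, and a set of predicate symbols which may include $=$. These sets are decidable. An *unrestricted* fragment consists of all formulae in these symbols. A *monodic* fragment consists of those in which every *temporal subformula* (one whose main connective is temporal) has at most one free variable. Since $\mathcal U$ defines $\Diamond$ and $\mathcal S$ defines $\blacklozenge$, we assume that a fragment with $\mathcal U$ has $\Diamond$, and one with $\mathcal S$ has $\blacklozenge$.

For the lower bounds we fix a constant $c$ and variables $x,y$, and put
$$\downarrow\! x.\varphi:=\langle\lambda x.\varphi\rangle(c),\qquad H(x):=\ \downarrow\! y.(x=y),\qquad H(y):=\ \downarrow\! x.(y=x).$$
Thus $H(x)$ says that the pebble is on $x$.

**Definition 2.** A formula is *simple* if it is built from letters, $H(x)$ and $H(y)$ by Boolean connectives, $\downarrow\! x$, $\downarrow\! y$, $\Diamond$ and $\blacklozenge$. A simple formula is *future* if it has no $\blacklozenge$, and *pure* if it has no letters.

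We take $\top$ to be $\downarrow\! x.H(x)$. A model for simple formulae is in effect an infinite word, each position of which carries an element and a set of letters. It is *$B$-bounded* if no element is visited more than $B$ times.

## 3 Properties expressible with one pebble

### 3.1 Letters

Let $\varphi$ be a simple sentence with letters among $p_1,\dots,p_m$, where $m\ge1$. Let $R,L_1,\dots,L_m$ be pure sentences. Obtain $\varphi'$ from $\varphi$ by replacing $p_j$ with $L_j$ and, recursively, $\Diamond\psi$ with $\Diamond(R\wedge\psi')$ and $\blacklozenge\psi$ with $\blacklozenge(R\wedge\psi')$. Put
$$\varphi[R,L]:=R\wedge\Box\Diamond R\wedge\varphi'.$$
The *reduct* of a word is the subword of positions satisfying $R$, with $p_j$ placed wherever $L_j$ was true. By induction on formulae, a word in which $R$ holds at $0$ and infinitely often satisfies $\varphi'$ iff its reduct satisfies $\varphi$.

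So satisfiability of $\varphi[R,L]$ always implies that of $\varphi$. We need to understand the meaning of $R$ and $L_j$ only in words of our own choosing.

**Lemma 1.** *From a simple sentence $\varphi$ and $B\ge 1$ one can compute a pure sentence $\varphi^\circ$ such that*

1. *if $\varphi^\circ$ is satisfiable, so is $\varphi$;*
2. *if $\varphi$ has a $B$-bounded model, $\varphi^\circ$ is satisfiable.*

*If $\varphi$ is future, or monodic, then so is $\varphi^\circ$.*

*Proof.* Let $K=mB$ and define
$$\begin{aligned}
More_0(x)&:=\top,\qquad More_{k+1}(x):=\Diamond\big(\neg H(x)\wedge\Diamond(H(x)\wedge More_k(x))\big),\\
Ex_k(x)&:=More_k(x)\wedge\neg More_{k+1}(x),\\
Inf&:=\ \downarrow\! x.\Box\Diamond H(x),\\
R&:=\ \downarrow\! x.\bigvee_{0\le r<B}Ex_{K+r}(x),\\
L_j&:=\ \downarrow\! x.\bigvee_{0\le r<B}\big(Ex_{K+r}(x)\wedge\Diamond(Ex_{rm+j}(x)\wedge Inf)\big).
\end{aligned}$$
Put $\varphi^\circ=\varphi[R,L]$. Then (1) holds. The last assertion holds because $R$ and the $L_j$ are monodic future sentences.

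For (2), take a $B$-bounded model of $\varphi$, call its positions *old*, and take a new element $z$. Replace an old position carrying $d$ by $d\,z$ if $d$ is visited again later, and otherwise by
$$d\ g_K\ d\ g_{K-1}\ \cdots\ d\ g_1\ d\ z .$$
In both cases the first $d$ is identified with the old position. For $0\le r<B$ and $1\le j\le m$, let $g_{rm+j}=z$ if $d$ has an old visit which carries $p_j$ and is followed by exactly $r$ old visits to $d$. Otherwise let $g_{rm+j}$ be an element used nowhere else.

Adjacent positions of the new word carry different elements. Hence $Ex_k(x)$ says that $x$ has exactly $k$ visits strictly after the present moment. The old visits to $d$ are followed by $K+r$ visits with $0\le r<B$, and the added ones by fewer than $K$. The element $z$ is visited infinitely often, and the other new elements once. So $R$ holds exactly at the old positions, and $Inf$ exactly at the visits to $z$.

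For $1\le i\le K$, the formula $Ex_i$ is true of $d$ only at its $g_i$ and at the visit to $d$ just before it. Thus $L_j$ holds at an old position iff $p_j$ did, and the reduct is the given model. □

### 3.2 Equality

Let $P$ be a unary predicate symbol. For a future simple sentence $\varphi$, let $\varphi^P$ result from replacing $H(x),H(y)$ by $P(x),P(y)$. Put
$$\varepsilon:=\Box\downarrow\! x.\Big(P(x)\wedge\Box\downarrow\! y.\big(\Diamond(P(x)\wedge P(y))\to\Box(P(x)\leftrightarrow P(y))\big)\Big).$$

**Lemma 2.** *A future simple sentence $\varphi$ is satisfiable iff $\varepsilon\wedge\varphi^P$ is.*

*Proof.* A model of $\varphi$ becomes a model of $\varepsilon\wedge\varphi^P$ on putting $P^n=\{c(n)\}$.

For the converse, associate with any model the sets $S_i=\{n\ge i: c(i)\in P^n\}$. In evaluating $\varepsilon\wedge\varphi^P$, a variable bound at moment $i$ is used only as an argument of $P$ at moments $n\ge i$. Therefore

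($\ast$) the truth of $\varepsilon\wedge\varphi^P$ depends only on the letters and the sets $S_i$.

Take a model of $\varepsilon\wedge\varphi^P$ and write $i\sim j$ if $S_i\cap S_j\ne\emptyset$. The sentence $\varepsilon$ says that $i\in S_i$, and that $S_j=S_i\cap[j,\infty)$ whenever $i\le j$ and $i\sim j$. In particular, for $i\le j$ we have $i\sim j$ iff $j\in S_i$.

The relation $\sim$ is reflexive and symmetric. To prove transitivity, let $i\sim j\sim k$ with $i\le k$. If $j\ge k$, then $j\in S_i\cap S_k$. If $j<k$, then $k\in S_j$, and hence $k\in S_i$, since $S_i$ and $S_j$ agree from $\max(i,j)$ on.

Now keep the letters, let $c(n)$ be the $\sim$-class of $n$, and put $P^n=\{c(n)\}$. This model has the same sets $S_i$. By ($\ast$) it satisfies $\varphi^P$, and so it satisfies $\varphi$. □

### 3.3 Two visits

The coding of Lemma 1 returns to each element many times. Outside the monodic fragment one return is enough.

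**Lemma 3.** *From a future simple sentence $\varphi$ and $B\ge1$ one can compute a pure future sentence $\varphi^\bullet$ such that*

1. *if $\varphi^\bullet$ is satisfiable, so is $\varphi$;*
2. *if $\varphi$ has a $B$-bounded model, $\varphi^\bullet$ has a $2$-bounded model.*

*Proof.* Let $M=2^m$ and number the sets of letters by $2,\dots,M+1$. Define
$$\begin{aligned}
R&:=\ \downarrow\! x.More_1(x),\\
G(x)&:=\ \downarrow\! y.\Box\big(R\to(\Diamond H(x)\leftrightarrow\Diamond H(y))\big),\\
V(x)&:=\Diamond H(x)\wedge\Box(R\to\neg\Diamond H(x)),\\
Cnt_1(x)&:=\Diamond V(x),\qquad Cnt_{k+1}(x):=\Diamond\big(V(x)\wedge\downarrow\! y.\Diamond(\neg H(y)\wedge Cnt_k(x))\big).
\end{aligned}$$
Let $G(y)$ be $G(x)$ with the variables interchanged. Let $L_j$ be the disjunction of the sentences $\downarrow\! x.(Cnt_k(x)\wedge\neg Cnt_{k+1}(x))$ over all $k=rM+s$, where $0\le r<B$ and $s$ numbers a set containing $p_j$.

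Form $(\varepsilon\wedge\varphi^P)[R,L]$ as in Section 3.1, and then replace $P$ by $G$. This is $\varphi^\bullet$. The reduct of a model of $\varphi^\bullet$, with $P$ interpreted by $G$, satisfies $\varepsilon\wedge\varphi^P$. So (1) follows from Lemma 2.

For (2), take a $B$-bounded model of $\varphi$. Let $last(i)$ be the last moment at which $c(i)$ is visited. Let $\ell(i)=rM+s$, where $r$ counts the visits to $c(i)$ after $i$, and $s$ numbers the set of letters at $i$. Different visits to one element have different values of $\ell$.

Choose distinct elements $u_0,u_1,\dots$ and form the word
$$u_0\,w_0\,u_1\,w_1\,u_2\,w_2\cdots .$$
Here $w_n$ is empty unless $last(n)=n$. In that case it has length $BM+1$, and its $\ell(i)$-th place carries $u_i$ for each $i$ with $last(i)=n$. Its other places, including the first, carry elements used nowhere else.

This word is $2$-bounded and adjacent positions carry different elements. The sentence $R$ holds exactly at the first occurrences of the $u_n$. The formula $V$ is true of $u_i$ exactly at the first $\ell(i)$ places of $w_{last(i)}$, and $Cnt_k$ says that at least $k$ such places lie at or after the present position. Hence the $L_j$ recover the original letters.

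For $i\le k$, the formula $\Diamond H$ is true of $u_i$ at the first occurrence of $u_k$ iff $last(i)\ge k$. Let $i\le n$. Since $last(n)\ge n$, it follows that $G$ is true of $u_i$ at the first occurrence of $u_n$ iff $last(i)=last(n)$, that is, iff $c(i)=c(n)$.

The reduct therefore has the same letters and sets $S_i$ as the given model with $P^n=\{c(n)\}$. By ($\ast$) it satisfies $\varepsilon\wedge\varphi^P$. □

## 4 Counter machines and their modelling by one pebble

A nondeterministic *counter machine* has finitely many states, an initial state, a set of accepting states, counters $1,\dots,N$ with $N\geq1$, and transitions $(q,op,q')$. The operation $op$ is $inc_k$, $dec_k$ (allowed when counter $k$ is positive) or $zero_k$ (allowed when it is zero).

Runs are infinite and start in the initial state with all counters zero. In an *exact* run only the operations change the counters. In an *incrementing* run the counters may also increase before and after any step. A run is *accepting* if it passes through accepting states infinitely often.

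**Theorem 1** ([4, Theorem 2.9]; for the first part see also [1])**.** *Existence of an accepting exact run is $\Sigma^1_1$-complete. Existence of an accepting incrementing run is $\Pi^0_1$-complete.*

We normalise machines as follows. Let $\pi$ be the sequence $inc_1,dec_1,\dots,inc_N,dec_N$. Replace each transition by a chain which performs $\pi$ and then the original operation. Add a new initial state, joined to the old one by a further chain performing $\pi$, and call the transitions of this chain $\alpha_1,\beta_1,\dots,\alpha_N,\beta_N$. All new states are non-accepting. Neither problem of Theorem 1 is affected.

A *path* is an infinite sequence $\delta_0\delta_1\cdots$ of consecutive transitions from the initial state, with no regard to counter values. Its indices are called *steps*. After normalisation every path has these properties:

- $\delta_i\ne\delta_{i+1}$ for all $i$;
- each counter is incremented and decremented infinitely often;
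- $\alpha_k$ and $\beta_k$ occur once each, as the first increment and the first decrement of $k$.

### 4.1 Modelling runs by one pebble

As in [4], we pair increments with decrements. A *matching* for counter $k$ on a path is an injective map $\mu_k$ from the steps incrementing $k$ to the steps decrementing $k$, such that $i<\mu_k(i)$ and no $zero_k$ step lies between $i$ and $\mu_k(i)$.

**Lemma 4.** *A path underlies an incrementing run iff every counter has a matching. It underlies an exact run iff every counter has a bijective matching. In that case one may match the $l$-th increment with the $l$-th decrement, for all $l$.*

*Proof.* Given $\mu_k$, let the value of counter $k$ before step $n$ be $|\{i:i<n\le\mu_k(i)\}|$. It is zero at the $zero_k$ steps. It changes as the operations require, except that it stays the same at a decrement outside the range of $\mu_k$. Such a step is a spontaneous increase followed by a decrement. If $\mu_k$ is bijective there are no such steps.

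Conversely, follow a run and keep a queue of the unmatched increments of $k$. Match each decrement with the oldest entry, if there is one, and remove that entry. The length of the queue never exceeds the counter, so the queue is empty at every $zero_k$ step. Every entry is eventually removed, since there are infinitely many decrements. In an exact run the length equals the counter, so no decrement finds the queue empty. □

We use two letters $\delta$ and $\bar\delta$ for each transition $\delta$, and one more letter $\sharp$. Given a path with matchings, choose elements $e_i$ so that two different steps share an element iff they are matched. The *walk* of the path is the word
$$T_0\ T_1\ E_0\ T_2\ E_1\ T_3\ E_2\cdots,$$
where $T_i$ carries $e_i$ and $\delta_i$, and $E_i$ carries $e_i$ and $\bar\delta_i$. In addition, whenever $i<j$ are successive decrements of the same counter, we insert directly after $T_j$ a position carrying $e_i$ and $\sharp$. The walk is $5$-bounded.

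The return to $e_i$ at $E_i$ takes the place of $\bigcirc$. Repeated data values serve a similar purpose in [6]. The positions marked $\sharp$ will let us exclude unmatched decrements without looking into the past.

## 5 Modelling of counter machines in the minimal fragments

### 5.1 Translation

Let $Step$ be the disjunction of all transitions, and $Acc$ the disjunction of those leaving an accepting state. Let $Inc_k$, $Dec_k$, $Zero_k$ be the disjunctions of the transitions with the respective operation. For a letter or such a disjunction $A$, write $A(x)$ for $A\wedge H(x)$, and likewise for $y$. Each formula below is taken for all applicable $\delta$ and $k$.

**A.** The path. In A2, $\delta'$ ranges over the transitions leaving the target of $\delta$.

A1. $\alpha_1\wedge\Box\Diamond Acc\wedge\Box\bigwedge_{\delta\ne\delta'}\neg(\delta\wedge\delta')$

A2. $\Box\Big(\delta\to\ \downarrow\! x.\bigvee_{\delta'}\big[\Diamond(\delta'\wedge\Diamond\bar\delta(x))\wedge\Box\big(Step\wedge\Diamond\bar\delta(x)\to\delta(x)\vee\delta'\big)\big]\Big)$

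**B.** The matchings.

B1. $\Box\big(\delta\to\ \downarrow\! x.\Box(Step\wedge\neg\delta\to\neg\Diamond Inc_k(x))\big)$, for $\delta$ incrementing $k$

B2. $\Box\big(\delta\to\ \downarrow\! x.\Box(Step\wedge\neg\delta\to\neg\Diamond Dec_k(x))\big)$, for $\delta$ decrementing $k$

B3. $\Box\big(Inc_k\to\ \downarrow\! x.(\Diamond Dec_k(x)\wedge\Box(Zero_k\to\neg\Diamond Dec_k(x)))\big)$

**C.** Bijectivity, using the past.

C1. $\Box\big(Dec_k\to\ \downarrow\! x.\blacklozenge Inc_k(x)\big)$

**D.** Bijectivity, using the future only. Put $W_k(x):=\neg\Diamond Dec_k(x)\wedge\Diamond\sharp(x)$.

D1. $\Diamond(\alpha_k\wedge\downarrow\! x.\Diamond\beta_k(x))$

D2. $\Box\big(Inc_k\to\ \downarrow\! x.\Diamond(Inc_k\wedge\downarrow\! y.\Diamond(Dec_k(y)\wedge W_k(x)))\big)$

D3. $\Box\big(Inc_k\to\ \downarrow\! x.\Box(Dec_k\wedge W_k(x)\to\ \downarrow\! y.\Box(Dec_k\wedge W_k(x)\to H(y)))\big)$

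Let $\chi_1$ be the conjunction of groups A and B. Let $\chi_2$ be $\chi_1$ together with C, and $\chi_3$ be $\chi_1$ together with D. All three are simple sentences. Both $\chi_1$ and $\chi_2$ are monodic, and both $\chi_1$ and $\chi_3$ are future.

**Lemma 5.** *The sentence $\chi_1$ is satisfiable iff the machine has an accepting incrementing run. Each of $\chi_2,\chi_3$ is satisfiable iff it has an accepting exact run. Each of the three, if satisfiable, has a $5$-bounded model.*

*Proof.* $\boxed{\Leftarrow}$ Take the walk of an accepting run, with the matchings of Lemma 4. Then A1 and B1–B3 hold by construction. Matched steps have different transitions, so for $x=e_i$ the formula $\bar\delta_i(x)$ holds only at $E_i$. From $T_i$ to $E_i$ the only positions satisfying $Step$ are $T_i$ and $T_{i+1}$. This gives A2 with $\delta'=\delta_{i+1}$.

If the run is exact, the $l$-th increment of $k$ is matched with the $l$-th decrement, so C1 and D1 hold. Let $x$ be the element of this pair. Then $W_k(x)$ holds from just after the $l$-th decrement up to the $\sharp$ following the $(l+1)$-th. The only position there satisfying $Dec_k$ is the $(l+1)$-th decrement. This gives D3, and the $(l+1)$-th increment is a witness for D2.

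$\boxed{\Rightarrow}$ Take any model of $\chi_1$. We construct moments $n_0<n_1<\cdots$ and a path $\delta_0\delta_1\cdots$ with $\delta_i$ true at $n_i$, and we write $e_i=c(n_i)$. Start with $n_0=0$ and $\delta_0=\alpha_1$.

Given $n_i$, let $\delta_{i+1}$ be a transition $\delta'$ supplied by A2 at $n_i$. Let $n_{i+1}$ be the first moment from $n_i$ on at which it holds. Since $\delta_{i+1}\ne\delta_i$, A1 gives $n_{i+1}>n_i$. For $x=e_i$, the formula $\Diamond\bar\delta_i(x)$ holds at some moment $\ge n_{i+1}$, and hence throughout $J_i=[n_i,n_{i+1})$. The second conjunct of A2 now yields:

($\dagger$) every moment of $J_i$ satisfying $Step$ carries $e_i$ and the single transition $\delta_i$.

The finite intervals $J_i$ partition $\mathbb N$. By A1 and ($\dagger$), the path passes through accepting states infinitely often.

If steps $i<j$ both increment $k$, then $e_i\ne e_j$ by B1, because $Step\wedge\neg\delta_i$ holds at $n_{i+1}\le n_j$. By B2 the same is true of decrements. By B3 and ($\dagger$), each increment $i$ of $k$ therefore has a unique decrement $\mu_k(i)$ of $k$ with the same element. We have $\mu_k(i)>i$, no $zero_k$ step lies between them, and $\mu_k$ is injective. Lemma 4 gives an accepting incrementing run.

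If C1 holds, then by ($\dagger$) every decrement of $k$ shares its element with an increment of $k$. So $\mu_k$ is bijective.

Suppose instead that D1–D3 hold. The first decrement of $k$ is in the range of $\mu_k$ by D1. Assume $j=\mu_k(i)$, and let $j'$ be the next decrement of $k$ after $j$. We show that $j'$ is also in the range.

Put $x=e_i$. The formula $Dec_k(x)$ holds exactly at the moments of $J_j$ satisfying $Step$. Applying D2 at $n_i$, we obtain a moment $t$ satisfying $Dec_k\wedge W_k(x)$ whose element belongs to an increment of $k$. So $t\in J_l$ for some $l$ in the range of $\mu_k$. Since $\Diamond Dec_k(x)$ fails at $t$, we have $l>j$. Hence $l\ge j'$ and $n_{j'}\le t$.

It follows that $\Diamond\sharp(x)$ holds at $n_{j'}$, and therefore so does $Dec_k\wedge W_k(x)$. Now D3 gives $e_{j'}=c(t)=e_l$, whence $j'=l$. By induction, $\mu_k$ is bijective.

In both cases Lemma 4 gives an accepting exact run. The last assertion of the lemma holds because walks are $5$-bounded. □

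**Theorem 2.** *With one constant and two variables, validity is $\Pi^1_1$-complete for each of the following:*

1. *formulae whose only temporal operator is $\Diamond$ and whose only predicate symbol is $=$;*
2. *formulae whose only temporal operator is $\Diamond$ and whose only predicate symbol is a unary $P$;*
3. *monodic formulae whose only temporal operators are $\Diamond,\blacklozenge$ and whose only predicate symbol is $=$.*

*In case 1, validity over $2$-bounded models is also $\Pi^1_1$-complete. For the monodic formulae of case 1, validity over all models is $\Sigma^0_1$-hard.*

*Proof.* Take $B=5$. By Lemmas 1, 2 and 5, each of
$$\chi_3^\circ,\qquad \varepsilon\wedge(\chi_3^\circ)^P,\qquad \chi_2^\circ$$
is satisfiable iff the machine has an accepting exact run. These sentences belong to the three fragments respectively. By Lemmas 3 and 5, $\chi_3^\bullet$ has a $2$-bounded model under the same condition. The monodic pure future sentence $\chi_1^\circ$ is satisfiable iff there is an accepting incrementing run. Negating these sentences and applying Theorem 1 gives the lower bounds.

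For the upper bound, any model can be restricted to the countably many values of the constants and free variables of a formula (cf. pebble locality in [11]). Satisfiability thus asserts the existence of a model on a subset of $\mathbb N$, together with a truth relation obeying arithmetical conditions. This is $\Sigma^1_1$ for the whole language, with or without $2$-boundedness. □

The bound of two visits cannot be lowered. In a $1$-bounded model the visited elements can be identified with moments. A sentence of case 1 then translates into the decidable first-order theory of $(\mathbb N,<)$.

## 6 Axiomatizable fragments

The upper bounds below allow any number of constants. Free variables can be bound to new constants, so it is enough to consider satisfiability of sentences.

### 6.1 Quasimodels

We adapt the quasimodels of [10]. Fix a monodic sentence $\varphi$ and a finite set $C$ of constants including those of $\varphi$. By adding a vacuous abstraction we may assume that $\varphi$ contains a constant. Let $h$ be the number of occurrences of $\odot$ in $\varphi$.

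For each temporal subformula $\theta$ take a new predicate symbol $Q_\theta$, unary if $\theta$ has a free variable and nullary otherwise. Let $\psi^s$ result from $\psi$ by replacing each maximal temporal subformula $\theta$ by $Q_\theta$, applied to its free variable if it has one.

A *type* is a first-order structure, up to isomorphism, for the predicates of $\varphi$, the $Q_\theta$ and the constants $C\cup\{\star\}$, in which every element is the value of a constant. There are finitely many types. The *core* of a type is its substructure on the values of $C$, with $\star$ forgotten. A type is *named by* $a\in C$ if $\star=a$ in it. For a subformula $\psi$ with at most one free variable, $t\models\psi$ means that $\psi^s$ is true of $\star$ in $t$.

A *trace from $b$* is a sequence of types $(t_n)_{n\ge b}$ which obeys the semantic clause of every temporal subformula. For example, $t_n\models\Diamond\psi$ iff $t_m\models\psi$ for some $m\ge n$. We allow $b>0$ only if $\varphi$ has neither $\blacklozenge$ nor $\mathcal S$. When $b>0$, the clause for $\odot$ is waived at $n=b$.

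In a model, interpret $Q_\theta$ by the truth of $\theta$. Each element $e$ then has a trace from $0$. Its $n$-th type is the substructure at moment $n$ on $e$ and the values of $C$, with $\star=e$.

**Definition 3.** A *quasimodel* is a family of traces $t^e$ from $b(e)$, indexed by $e\in D$, such that:

- Q1. For each $n$, the types $t^e_n$ with $b(e)\le n$ have the same core. For each $a\in C$ there is exactly one such $e$ with $t^e_n$ named by $a$. We denote it by $a(n)$.
- Q2. $t^e_0\models\varphi$ whenever $b(e)=0$.
- Q3. $b(a(n))\le\max(0,n-h)$ for all $n$ and all constants $a$ of $\varphi$.

**Lemma 6.** *If $\varphi$ has a quasimodel, it is satisfiable.*

*Proof.* Define the structure on $D$ at moment $n$ as follows. By Q1, $a(n)=a'(n)$ iff $a=a'$ in the common core. So the core can be copied onto the elements $a(n)$. For every other $e$ with $b(e)\le n$, the type $t^e_n$ extends the core by one point, and we copy that point onto $e$. These copies overlap only in the core. All remaining tuples are left out of all relations. Now every $e$ with $b(e)\le n$ has type $t^e_n$ at $n$.

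Let $\psi$ be a subformula with at most one free variable and $r$ occurrences of $\odot$. We claim that, whenever $b(e)\le\max(0,n-r)$, the formula $\psi$ is true of $e$ at $n$ iff $t^e_n\models\psi$. We use induction on $\psi$.

If $\psi$ is temporal, apply the trace condition and the induction hypothesis. The required inequality persists at later moments. For $\blacklozenge$ and $\mathcal S$ it always holds, since $b(e)=0$. For $\odot$ at $n>0$ we have $b(e)<n$, and both $n$ and $r$ decrease by one. For $\odot$ at $n=0$ both sides are false.

Otherwise, evaluating $\psi$ down to its maximal temporal subformulae gives variables only the values $e$ and $a(n)$, with $a$ in $\varphi$. By the assumption on $e$ and by Q3, the induction hypothesis applies to each such subformula $\theta$ at each of these values. So $\theta$ agrees there with $Q_\theta$, and $\psi$ has the value of $\psi^s$ in $t^e_n$.

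The claim and Q2 show that $\varphi$ holds at $0$. □

### 6.2 Upper bounds

**Proposition 1.** *Validity of monodic formulae without equality is decidable.*

*Proof.* Given a model, form a new one on $C\times\mathbb N$. The constant $a$ designates $(a,n)$ at moment $n$, and the relations are the inverse images of the old ones under $(a,i)\mapsto a(i)$. This preserves the truth of sentences without equality.

With Lemma 6, it follows that $\varphi$ is satisfiable iff there is a sequence of cores $(s_n)$ with the following property. For all $a\in C$ and $i\in\mathbb N$ there is a trace from $0$ such that

- its $n$-th type has core $s_n$, for every $n$;
- its initial type satisfies $\varphi$;
- its $n$-th type is named by $a'$ iff $(a',n)=(a,i)$.

Sequences of types or cores are finite partitions of $\mathbb N$, and the trace conditions are first-order in them. So this statement is a computable sentence of the monadic second-order logic of $(\mathbb N,<)$, whose theory is decidable [3]. □

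The next proposition parallels the results on expanding domains in [2, 9]. We use the following theorem of Demri and Lazić [4]. Consider infinite words in which every position carries an element and exactly one letter of a finite alphabet. Then satisfiability of sentences built from letters and $H(x)$ by Boolean connectives, $\downarrow\! x$, $\bigcirc$ and $\mathcal U$ is in $\Pi^0_1$.

**Proposition 2.** *The valid monodic formulae without $\blacklozenge$ and $\mathcal S$ are r.e.*

*Proof.* For each constant $a=a^0$ of $\varphi$ put new constants $a^1,\dots,a^h$ into $C$. The pebble $a^j$ will run $j$ moments ahead of $a$.

Consider words $w_0\,\S\,w_1\,\S\cdots$, where $\S$ is a separating letter and the letters in the finite blocks $w_n$ are types. We impose four conditions.

1. In each block all types have the same core, and for each constant of $C$ exactly one position has a type named by it. The types in $w_0$ satisfy $\varphi$.
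2. An element occurring in a block occurs there only once, and occurs in the next block.
3. The successive types of each element form a trace from the index of its first block.
4. For $j<h$, the element named by $a^{j+1}$ in a block is named by $a^j$ in the next.

Suppose $\varphi$ has a model. Put $a^j(n)=a(n+j)$. Let $w_n$ list the elements visited by constants of $C$ up to moment $n$, each with its type at $n$. Then 1–4 hold.

Conversely, a word satisfying 1–4 gives traces satisfying Q1 and Q2. By 4, we have $a(n)=a^j(n-j)$ for $j=\min(h,n)$, which gives Q3. So $\varphi$ is satisfiable by Lemma 6.

It remains to express these requirements in the logic of [4]. The division into blocks and condition 1 concern only letters, and are expressible with $\bigcirc$ and $\mathcal U$. Identify a set $X$ of types with its disjunction, let $All$ be the set of all types, and put
$$Next_X(x):=\neg\S\ \mathcal U\ \big(\S\wedge\bigcirc(\neg\S\ \mathcal U\ X(x))\big).$$
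Condition 2 is
$$\Box\big(All\to\ \downarrow\! x.(\bigcirc(\neg H(x)\ \mathcal U\ \S)\wedge Next_{All}(x))\big).$$
Condition 4 and the clauses for $\bigcirc$ and $\odot$ specify a set $X_t$ of types allowed to follow each type $t$. This is expressed by $\Box(t\to\ \downarrow\! x.Next_{X_t}(x))$. We also require the types in $w_0$ to falsify every subformula $\odot\psi$.

Finally, let $[\psi]$ be the set of types satisfying $\psi$. The clause for $\psi_1\mathcal U\psi_2$ is
$$\Box\Big(All\to\big([\psi_1\mathcal U\psi_2]\leftrightarrow\ \downarrow\! x.\big((All(x)\to[\psi_1])\ \mathcal U\ [\psi_2](x)\big)\big)\Big),$$
and the clause for $\Diamond\psi_2$ is analogous, with $All$ in place of $[\psi_1]$. So satisfiability of $\varphi$ reduces to a $\Pi^0_1$ problem. □

We can now give the classification.

**Theorem 3.** *Validity is decidable in every fragment which lacks $\Diamond$ or has only one variable. For a fragment with $\Diamond$ and at least two variables, validity is as follows, whatever its other operators and its (positive) number of constants.*

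| Predicate symbols | Unrestricted | Monodic, with $\blacklozenge$ | Monodic, without $\blacklozenge$ |
|---|---|---|---|
| include $=$ | $\Pi^1_1$-complete | $\Pi^1_1$-complete | $\Sigma^0_1$-complete |
| no $=$, some of positive arity | $\Pi^1_1$-complete | decidable | decidable |
| letters only | decidable | decidable | decidable |

*Proof.* A fragment without $\Diamond$ also lacks $\mathcal U$. The truth of a sentence with $d$ occurrences of $\bigcirc$ then depends only on the moments $0,\dots,d$ and the elements visited at them. This leaves finitely many cases to check.

With one variable every formula is monodic, and $x=x$ can be replaced by a propositional tautology. With letters only, all abstractions can be erased. Proposition 1 covers both cases, as well as the two decidable entries of the second row.

The $\Pi^1_1$ entries follow from Theorem 2 and the upper bound in its proof. If the available symbol $R$ has arity greater than one, write $R(v,\dots,v)$ for $P(v)$. The $\Sigma^0_1$ entry follows from the last assertion of Theorem 2 and Proposition 2. □

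## 7 Conclusion

One pebble, two variables and $\Diamond$ already make validity as hard as in the whole of $LTL_{\lambda=}$, given either equality or a single unary predicate. Theorem 3 shows that the three fragments of Theorem 2 account for every failure of recursive axiomatizability among the fragments of Definition 1. We have not determined the exact complexity of the decidable cases, nor the least bound on the number of visits for which the monodic lower bounds hold.
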